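# Topological Complexity of Random Neural Networks with Sub-Gaussian Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibria of random neural networks are counted with the Kac–Rice formula, which does not apply when the couplings take finitely many values. We ask whether such networks have the same topological complexity as Gaussian ones. We consider $n$ neurons with a bounded, odd, increasing smooth sigmoid and i.i.d. centered sub-Gaussian couplings, for instance random signs. We prove that the mean number of equilibria, counted at resolution $\exp(-n^{1/20})$, grows at the Gaussian exponential rate. Some such convention is needed for discrete couplings. Away from the origin it can be dropped when the couplings have a density with a Gaussian bound. We also prove that, everywhere beyond the transition, the network has exponentially many equilibria with probability tending to one.

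---

Real synapses are far from Gaussian. Most pairs of nearby cortical neurons are not connected [1], and some synapses appear to switch between two levels of strength [2]. It is therefore useful to know which predictions of the Gaussian theory survive when the weights are diluted or quantized.

For spin glasses, the free energy and the finite-time dynamics depend, under mild assumptions, on only two moments of the disorder [3,4]. The analogous question for neural dynamics is treated in [5]. Rigorous counts of stationary points, however, have relied on Gaussian fields [6,7]. We study this count for the network

$$\dot x_i=-x_i+\sum_{j=1}^nJ_{ij}S(x_j),\qquad J_{ij}=\frac{\sigma}{\sqrt n}\,\xi_{ij}.\tag{1}$$

Throughout, the $\xi_{ij}$ are independent copies of a sub-Gaussian variable $\xi$ with mean zero and variance one. The sigmoid $S$ is odd, bounded and $C^2$, with $S''$ bounded and $0<S'\le S'(0)=1$.

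With Gaussian couplings, mean-field theory predicts chaos for $\sigma>1$ [8]. Wainrib and Touboul [9] argued that the mean of the number $A_n$ of equilibria becomes exponentially large at the same point. Their rate was corrected by Stubenrauch et al. [10], and Touboul [11] proved the corrected formula for equilibria away from the origin. To state it, let $\bar q=\sup S^2$ and $X_q\sim\mathcal N(0,\sigma^2q)$, and put

$$\Psi(q,t,\lambda)=\log\mathbb E\Big[\sqrt{1+t\sigma^2S'(X_q)^2}\;e^{\lambda(S(X_q)^2-q)}\Big]-\frac t2,$$

$$\Sigma=\sup_{0<q<\bar q,\ 0\le t\le1}\ \inf_{\lambda\in\mathbb R}\Psi(q,t,\lambda).\tag{2}$$

For $S=\tanh$ one has $\Sigma\sim\frac{16}{81}(\sigma-1)^3$ as $\sigma\downarrow1$ [10,11]. Typical counts, as opposed to means, have been studied for related Gaussian models, rigorously in [7] and by replicas in [12].

A closing remark in [9] asserts that the complexity inherits the universality of the circular law. That law concerns only one factor of the Kac–Rice integrand, the determinant. The other factor is the density of the vector field, which does not exist when $\xi=\pm1$. The circular law also says nothing about the Jacobian conditioned on an exact equilibrium. Does a network of random signs really have exponentially many equilibria, and is the rate the same?

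The count needs some care. Suppose that $S$ is linear near zero, $\xi=\pm1$, $\sigma=2$ and $n=16k^2$. With positive probability all rows of $J$ sum to one. There is then a segment of equilibria, so $\mathbb EA_n=\infty$. We therefore let $\tilde A_n\le A_n$ be the largest number of equilibria at mutual Euclidean distance at least

$$\ell_n=\exp(-n^{1/20}).$$

We also write $q(x)=|S(x)|^2/n$, and let $N_n(\delta)$ count all equilibria with $q(x)\ge\delta$, however close to one another.

**Theorem 1.** *(a) For every $\sigma>0$,*

$$\lim_{n\to\infty}\frac1n\log\mathbb E\tilde A_n=\max(\Sigma,0).$$

*(b) If $\xi$ has a density bounded by $Ce^{-cy^2}$, then the lower and upper limits in $n$ of $\frac1n\log\mathbb EN_n(\delta)$ both tend to $\Sigma$ as $\delta\downarrow0$.*

For $\sigma\le1$, the choice $\lambda=0$ gives $\Sigma\le0$, so $\tilde A_n$ is subexponential. For $\sigma>1$, the equation $q=\mathbb ES(X_q)^2$ has a solution $q_*\in(0,\bar q)$ by the intermediate value theorem. Since $S$ is odd and nonlinear, the Gaussian Poincaré inequality gives $\sigma^2\mathbb ES'(X_{q_*})^2>1$. Hence

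$$\Sigma_*=\frac12\max_{0\le t\le1}\Big\{\mathbb E\log\big(1+t\sigma^2S'(X_{q_*})^2\big)-t\Big\}>0.$$

**Theorem 2.** *For every $\sigma>1$ and $\varepsilon>0$, with probability tending to one,*

$$A_n\ge\tilde A_n\ge e^{n(\Sigma_*-\varepsilon)}.$$

Write $F(x)=x-JS(x)$. Its derivative is $M(x)=I-JD$, where $D$ is diagonal with entries $d_j=S'(x_j)$. We denote by $\gamma_V$ the centered Gaussian density with covariance $V$, and put $\varphi_\eta=\gamma_{\eta^2I}$ in any dimension. Constants $c,C>0$ never depend on $n$, which is taken large. We use the standard bound

$$\mathbb P(\|J\|>K)\le e^{-cK^2n}\qquad(K\ge C).\tag{3}$$

We begin with the determinant, which we must control at all states simultaneously. Put

$$\Phi(x)=\frac12\max_{0\le t\le1}\Big\{\frac1n\sum_j\log(1+t\sigma^2d_j^2)-t\Big\},\qquad L_\theta(x)=\frac1{2n}\log\det(M^TM+\theta^2).\tag{4}$$

**Lemma 3.** *There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le e^{-cn^{5/4}}$, on which $\|J\|_{\rm HS}^2\le2\sigma^2n$ and the following hold for all $x$.*

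*(i) $|L_\theta(x)-\Phi(x)|\le C\theta$ for $n^{-1/16}\le\theta\le1/4$.*

*(ii) For $\theta\ge n^{-1/16}$, at most $Cn\theta$ singular values of $M(x)$ lie in $[0,\theta]$.*

*(iii) If $\|M(x)^{-1}\|\le n^2$, then $|\det M(x)|=e^{n\Phi(x)+o(n)}$, uniformly in $x$.*

*Proof.* Let $X$ have independent centered entries, of variance $v_j/n$ in column $j$. The monomials of $\det(I-X)$ are orthogonal, so

$$\mathbb E\det(I-X)^2=\sum_k\frac{k!}{n^k}e_k(v)=n\int_0^\infty e^{-nt}\prod_j(1+tv_j)\,dt,\tag{5}$$

where $e_k$ is the elementary symmetric polynomial. This computation, versions of which appear in [11,13], uses only two moments.

The expression maximized in (4) has derivative between $-1$ and $1/t-1$ for all $t>0$. Thus (5) gives $\mathbb E\det M^2\ge e^{2n\Phi}$.

Next, let $G$ have independent $\mathcal N(0,1/n)$ entries. Expansion in minors and the bound $(n\theta)^k/k!\le e^{n\theta}$ give

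$$\mathbb E_G\det(M+\sqrt\theta\,G)^2=\sum_kk!\,(\theta/n)^k\,e_{n-k}(M^TM)\ge e^{-n\theta}\det(M^TM+\theta^2).$$

Apply (5) with $v_j=\sigma^2d_j^2+\theta$ and split the integral at $t=2$. We obtain

$$e^{2n\Phi}\le\mathbb Ee^{2nL_\theta}\le(2n+4)\,e^{2n\Phi+3n\theta}.\tag{6}$$

Suppose first that $|\xi|\le2n^{1/4}$, and argue as in [14]. The function $\frac12\log(s^2+\theta^2)$ is a difference of even convex $1/\theta$-Lipschitz functions. So $nL_\theta$ is a difference of convex $C/\theta$-Lipschitz functions of $(\xi_{ij})$. Talagrand's convex concentration inequality [15] then gives

$$\mathbb P(n|L_\theta-\mathbb EL_\theta|>u)\le C\exp(-cu^2\theta^2/\sqrt n).$$

Together with (6), this yields $|\mathbb EL_\theta-\Phi|\le C\theta$. Taking $u=n\theta$ proves (i) for fixed $(D,\theta)$, with failure probability $e^{-cn^{5/4}}$. A grid of mesh $n^{-2}$ in $(D,\theta)$ has $e^{O(n\log n)}$ points, so the estimate is uniform.

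In general, replace by zero the $\xi_{ij}$ larger than $n^{1/4}$ in modulus. Restoring the mean and variance changes each entry by $O(e^{-c\sqrt n})$. Outside an event of probability $e^{-cn^{5/4}}$, at most $n^{3/4}$ entries are replaced and, by Bernstein's inequality, the Hilbert–Schmidt bound holds. By interlacing, the replacement changes $L_\theta$ by $O(n^{-1/4}\log n)$. This proves (i).

Each singular value in $[0,\theta]$ contributes at least $\frac12\log\frac52$ to $n(L_{2\theta}-L_\theta)$, which proves (ii). For (iii), take $\theta=n^{-1/16}$ and split the singular values at $\sqrt\theta$. This gives $0\le nL_\theta-\log|\det M|\le n\theta+Cn\sqrt\theta\log n$. ∎

Because the Jacobian has few soft directions, equilibria cannot be densely packed. The argument is a covering at successive scales, in the spirit of Yomdin [16].

**Lemma 4.** *On $\mathcal G$, for all $b\in\mathbb R^n$ and $r\le1$, an $\ell_n$-separated subset of $F^{-1}(b)$ of diameter at most $r\sqrt n$ has at most $\exp(Cnr^{1/4}+Cn^{0.99})$ points.*

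*Proof.* Put $\bar r=\max(r,n^{-1/4})$ and fix a point $x$ of the set. Any other point $x+u$ satisfies $M(x)u=Jz$, where

$$z_j=S(x_j+u_j)-S(x_j)-d_ju_j=O(u_j^2).$$

The set $T=\{j:|u_j|>\bar r^{1/2}\}$ has at most $\bar rn$ elements, and $|z_{T^c}|\le C\bar r^{1/2}r\sqrt n$. Moreover, $J$ has at most $2\sigma^2n\bar r^{1/2}$ singular values above $\bar r^{-1/4}$. Therefore $M(x)u$ lies within $C_1\bar r^{1/4}r\sqrt n$ of a subspace that depends only on $T$ and has dimension at most $Cn\bar r^{1/2}$. We may take $C_1\ge1$.

Invert $M(x)$ on its singular values above $8C_1\bar r^{1/4}$, and use Lemma 3(ii) for the others. It follows that $u$ lies within $r\sqrt n/8$ of a subspace of dimension at most $Cn\bar r^{1/4}$, again determined by $T$.

There are at most $(e/\bar r)^{\bar rn}$ choices of $T$. Covering a ball in each subspace splits the set into $\exp(Cn\bar r^{1/4})$ pieces of diameter at most $r\sqrt n/2$. After $O(n^{1/20})$ repetitions all pieces are singletons. The exponents add up to at most $Cnr^{1/4}+Cn^{15/16+1/20}$. ∎

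We can now prove the upper bound in Theorem 1(a). Fix $r\le1/4$, and let $A_{n,r}$ be the largest number of $r\sqrt n$-separated equilibria. In this argument only the constants $K$, $q_0$ and $C_r$ depend on $r$. By Lemma 4,

$$\tilde A_n\le A_{n,r}\,e^{Cnr^{1/4}+o(n)}\quad\text{on }\mathcal G.\tag{7}$$

All equilibria satisfy $|x|\le\sqrt{\bar qn}\,\|J\|$. A volume bound and (3) give $\mathbb E\tilde A_n^2\le\exp(Cn^{21/20})$, so $\mathcal G^c$ contributes $o(1)$ to $\mathbb E\tilde A_n$. Similarly $A_{n,r}\le(1+C\|J\|/r)^n$, so $\mathbb E[A_{n,r};\|J\|>K]\le1$ for a large constant $K$.

Assume $\mathcal G$ and $\|J\|\le K$, and let $\eta$ be a small constant. At an equilibrium $x$, put $Q=M^TM+r^2$ and draw $u\sim\mathcal N(0,\eta^2Q^{-1})$. With probability at least one half,

$$u^TQu\le2\eta^2n\quad\text{and}\quad\sum_ju_j^4\le12n\eta^4/r^4.$$

For such $u$ we have $|u|\le2\eta\sqrt n/r$, and Taylor's formula gives $|F(x+u)|^2\le u^TQu+C_r\eta^3n$. Comparison with the density of $u$ yields

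$$\int_{|u|\le2\eta\sqrt n/r}\varphi_\eta(F(x+u))\,du\ge\tfrac12e^{-nL_r(x)-C_r\eta n}.$$

For small $\eta$, these balls around $r\sqrt n$-separated equilibria are disjoint, and $\Phi$ varies by at most $C_r\eta$ on each. All centers but at most one have $|S(x)|\ge r\sqrt n/2K$, so $q\ge q_0=(r/4K)^2$ on their balls. Lemma 3(i) gives

$$A_{n,r}\le1+2e^{n(Cr+C_r\eta)}\int_{q(y)\ge q_0}\varphi_\eta(F(y))\,e^{n\Phi(y)}\,dy.\tag{8}$$

Let $p_y$ be the density of $\sum_jJ_{1j}S(y_j)+\eta g$, with $g$ an independent standard Gaussian. The rows of $J$ are independent, so the mean of the last integral is

$$\int_{q(y)\ge q_0}e^{n\Phi(y)}\prod_ip_y(y_i)\,dy.\tag{9}$$

For fixed $\eta$, Lindeberg's replacement argument and the sub-Gaussian tails give, uniformly in $y$ and $z$,

$$p_y(z)\le\gamma_{\sigma^2q(y)+\eta^2}(z)+o(1)\,e^{-cz^2}.\tag{10}$$

For each $(q,t)\in[q_0,\bar q]\times[0,1]$, choose $\lambda$ with $\Psi(q,t,\lambda)<\Sigma+r$. At $q=\bar q$, any large $\lambda$ works. Consider those $y$ for which $q(y)$ and the maximizer in (4) lie within $\varepsilon$ of $q$ and $t$. For them, the integrand of (9) is at most

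$$e^{C(1+|\lambda|)\varepsilon n}\prod_i\bar p(y_i)\sqrt{1+t\sigma^2S'(y_i)^2}\;e^{\lambda(S(y_i)^2-q)-t/2},$$

where $\bar p$ is the supremum of the bound (10) over $|q(y)-q|\le\varepsilon$. The integral of this product factorizes. By dominated convergence it is at most $e^{n(\Sigma+2r)}$ when $\varepsilon,\eta$ are small and $n$ is large. By compactness, (9) is at most $C_re^{n(\Sigma+2r)}$. Insert this in (7) and (8), then let $\eta\to0$ and $r\to0$. This proves the upper bound in (a).

For the upper bound in (b), an equilibrium with $q(x)\ge\delta$ has a coordinate with $S(x_j)^2\ge\delta$. At the cost of a factor $n$, take $j=1$. Then $x$ is an equilibrium exactly when the first column of $J$ equals

$$\Theta(x)=\Big(x-\sum_{j>1}J_{\cdot j}S(x_j)\Big)\Big/S(x_1).$$

Let $f_n$ be the density of a column and $w(x)=|S(x_1)|^{-n}f_n(\Theta(x))$. By the area formula, the mean count is $\int\mathbb E[w|\det M^\Theta|]\,dx$, where $M^\Theta$ is $M$ with the first column of $J$ replaced by $\Theta$. Also, $\mathbb Ew(x)=\prod_ip_x(x_i)$ with $\eta=0$.

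We always have $|\det M^\Theta|\le(1+|\Theta|)(1+\|J\|)^n$. The Gaussian bound on the density gives $\int(1+|\Theta|)w\,dx\le(n+n\|J\|)^{Cn}$. Hence $\mathcal G^c$ contributes $e^{-cn^{5/4}}$.

On $\mathcal G$, the last $n-1$ columns of $M$ span a volume at most $\theta^{-1}e^{nL_\theta}$. Therefore $|\det M^\Theta|\le(1+|x|)e^{n\Phi(x)+o(n)}$. The factor $1+|x|\le n\prod_ie^{|x_i|/n}$ does not affect the estimate of (9).

It remains to check (10) for $\eta=0$. At least $cn$ of the $|S(x_j)|$ exceed $c$. The characteristic function of $\xi$ is square integrable, and its modulus stays away from one outside any neighborhood of zero. Fourier inversion thus gives $\sup|p_x-\gamma_{\sigma^2q(x)}|\to0$ uniformly. Splitting the sum into two parts with bounded densities gives $p_x(z)\le Ce^{-cz^2}$. These two bounds imply (10), and the upper bound in (b) follows.

We turn to the lower bounds, where approximate equilibria must be converted into exact ones. This requires a much finer smoothing. From now on,

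$$\eta=n^{-10},\qquad\kappa=n^{-1/10},\qquad\Omega=n^{-1/4}/\eta.$$

A weighted sum of discrete variables looks continuous at scale $\eta$ unless its weights have arithmetic structure. This principle underlies work on discrete random matrices [17] and on roots of random trigonometric polynomials [18].

Let $\hat\mu$ be the characteristic function of $\xi$ and $\beta=1-|\hat\mu|^2$. Then $\beta$ is Lipschitz, $|\hat\mu|\le e^{-\beta/2}$, and $\beta(u)\ge u^2/2$ on some interval $|u|\le u_0$. Put $\omega_0=u_0/(4\sqrt{\bar q})$.

Let $\mathbf x$ denote one state $x$ or a pair $(x,x')$. Correspondingly, let $s_j=S(x_j)$ or $s_j=(S(x_j),S(x_j'))$, a vector of dimension one or two. Define

$$B_{\mathbf x}(\omega)=\frac1n\sum_j\beta(\omega\cdot s_j).$$

We call $\mathbf x$ *resonant* if $B_{\mathbf x}(\omega)\le\kappa$ for some $\omega_0\le|\omega|\le\Omega$.

**Lemma 5.** *For each fixed $R$, the set of $\mathbf x$ with $|\mathbf x|\le R\sqrt n$ and $B_{\mathbf x}(\omega)\le R\kappa$ for some $\omega_0\le|\omega|\le\Omega$ has Lebesgue measure at most $n^{-cn}$.*

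*Proof.* Write $\beta(u)=\mathbb E[1-\cos u(\xi-\xi')]$, with $\xi'$ an independent copy, and restrict to $|\xi-\xi'|\ge c$. Markov's inequality and Fubini's theorem show that $\{\beta\le a\}$ has measure $O(\sqrt a)$ in each unit interval. Since $S'$ is bounded below on compact sets,

$$\mathrm{Leb}\{y:|y|\le2R,\ \beta(\omega\cdot S(y))\le C\kappa\}\le C'\sqrt\kappa$$

uniformly for $|\omega|\ge\omega_0$.

We may take $\omega$ in a $\kappa$-net, which has polynomial size. For any $\mathbf x$ in question, at least half of the $\mathbf x_j$ then lie in the displayed set. The others lie in a ball of volume at most $C^n$. The total measure is at most $C^n\kappa^{n/4}$. ∎

Let $p_{\mathbf x}$ be the density of $\sum_jJ_{1j}s_j+\eta g$, with $g$ standard Gaussian in the same dimension. Put $V=\frac{\sigma^2}n\sum_js_js_j^T$ and $m_3=\frac1n\sum_js_j^{\otimes3}$.

**Lemma 6.** *Uniformly over non-resonant $\mathbf x$ with $V\ge cI$, one has $\sup|p_{\mathbf x}-\gamma_V|\to0$. For fixed $R$ and $|y|\le R\sqrt{\log n}$,*

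$$p_{\mathbf x}(y)=\gamma_V(y)\Big(1+\frac{P_1(y)}{\sqrt n}+\frac{P_2(y)}n+O(n^{-5/4})\Big).\tag{11}$$

*Here $P_1$ is an odd cubic polynomial with coefficients $O(|m_3|)$. The polynomial $P_2$ has degree at most six, bounded coefficients and $\int P_2\gamma_V=0$. The same holds if at most $\sqrt n$ terms are deleted from the sums.*

*Proof.* The Fourier transform of $p_{\mathbf x}$ at $\tau$ is $e^{-\eta^2|\tau|^2/2}\prod_j\hat\mu(\omega\cdot s_j)$, where $\omega=\sigma\tau/\sqrt n$. We divide the frequencies into four ranges.

- For $|\omega|>\Omega$, the first factor has integral $O(e^{-c\sqrt n})$.
- For $\omega_0\le|\omega|\le\Omega$, the product is at most $e^{-n\kappa/4}$, even after the deletion.
- For $|\omega|\le\omega_0$ and $|\tau|\ge\log n$, it is at most $e^{-c|\tau|^2}$.
- For $|\tau|\le\log n$, its logarithm can be expanded in cumulants to any order.

Inversion gives the Edgeworth series [19], with an absolute error smaller than any prescribed power of $n$. In the stated range $\gamma_V(y)\ge n^{-C}$, and the terms after $P_2$ have relative size $O(n^{-3/2}\log^Cn)$. ∎

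Fix $q\in(0,\bar q)$ and put $v=\sigma^2q$. Let $\nu$ be a probability density such that $\int S^2\nu=q$ and $\log(\nu/\gamma_v)$ is bounded and continuous. Let $\mathcal X$ consist of the non-resonant $x$ such that

- the empirical law of the $x_i$ is within Kolmogorov distance $n^{-1/4}$ of $\nu$;
- $\frac1n\sum_ie^{x_i^2/4v}\le2\int e^{y^2/4v}\nu(y)\,dy$.

By Lemma 5 and standard sampling bounds, $\nu^{\otimes n}(\mathcal X)\to1$. Uniformly on $\mathcal X$, all empirical moments converge and $\max_i|x_i|\le C\sqrt{\log n}$.

For $x\in\mathcal X$, let $\mathbb P_x$ be the law of $J$ with density $\varphi_\eta(F(x))/\prod_ip_x(x_i)$ relative to $\mathbb P$. The rows remain independent, and by Lemma 6 each has relative density at most $n^C$. Call $x$ *good* for $J$ if

$$J\in\mathcal G,\qquad\|J\|\le\log n,\qquad\max_i|F_i(x)|\le\eta\log n,\qquad\|M(x)^{-1}\|\le n^2.$$

**Proposition 7.** *Uniformly in $x\in\mathcal X$, $\mathbb P_x(x\text{ is good})\to1$.*

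*Proof.* The first two conditions follow from Lemma 3, (3) and the density bound $n^{Cn}$. The third follows from the decay of $\varphi_\eta$. We intersect the events below with these three conditions.

For the last condition we adapt the method of Rudelson and Vershynin [17] to the conditioned rows. Symmetrization and the Paley–Zygmund inequality give $c_1>0$ such that, for all unit vectors $u$ and all $a\in\mathbb R$,

$$\mathbb P\Big(\Big|\sum_j\xi_{1j}u_j-a\Big|\le c_1\Big)\le1-c_1.\tag{12}$$

*Step 1: reduction to distances.* Let $m=\lfloor n/\log^2n\rfloor$, and fix a unit vector $u$ with at most $m$ nonzero coordinates. Under $\mathbb P$ the coordinates of $u^TM$ are independent, and a fixed fraction of the $d_j$ exceed $1/2$. So (12) gives $\mathbb P(|u^TM|\le c)\le e^{-cn}$.

This event involves only $m$ rows, so passing to $\mathbb P_x$ costs a factor $n^{Cm}=e^{o(n)}$. A $1/n$-net of such vectors also has $e^{o(n)}$ points. Thus, with $\mathbb P_x$-probability tending to one, $|u^TM|\ge c$ for all of them.

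Suppose now that a unit vector $u$ has $|u^TM|\le n^{-2}$. Outside its $m$ largest coordinates it must have norm at least $c/\log n$. Each of those $m$ coordinates therefore exceeds $c/(\sqrt n\log n)$ in modulus.

Let $\delta_i$ be the distance from row $i$ of $M$ to the span of the other rows. Since $|u_i|\delta_i\le|u^TM|$, at least $m$ indices have $\delta_i\le1/n$. We show that this is unlikely.

*Step 2: excluding concentrated normal vectors.* Write $s=S(x)$. Let $\mathcal C$ be the cone of vectors $w=\alpha s/|s|+z$, where $z$ has at most $\sqrt n$ nonzero coordinates. We claim that, with probability tending to one, for every unit $w\in\mathcal C$ the vector $(I-DJ)w$ has norm at least $c/\log n$, even after any one coordinate is deleted.

For such $w$, both $\alpha$ and $|z|$ are bounded. Since $Js=x-F(x)$,

$$(I-DJ)w=\alpha\,\frac{s-Dx}{|s|}+z-DJz+O(n^{-9}).\tag{13}$$

The function $S(y)-yS'(y)$ is not identically zero. Hence $(s-Dx)/|s|$ has norm at least $c$, while each of its coordinates is $o(1)$. This proves the claim when $|z|\le c'/\log n$, for small $c'$.

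Otherwise, fix $\alpha$ and $z$, and consider the rows $l$ with $|x_l|\le\varepsilon$. They form a fixed fraction of all rows. The entries of such a row on the support of $z$ have relative density at most $\sup p'/p_x(x_l)$, where $p'$ is $p_x$ with those terms deleted. By Lemma 6 this is at most $1+c_1$ if $\varepsilon$ is small.

So (12) holds for these rows under $\mathbb P_x$, with $u=z/|z|$ and the bound $1-c_1^2$. With probability $1-e^{-cn}$, at least $cn$ coordinates of the main term in (13) then exceed $c|z|/\sqrt n$. A $1/n$-net of the pairs $(\alpha,z)$ has $e^{o(n)}$ points, and the claim follows.

Consequently, any unit $w$ for which $(I-DJ)w$ has at most one nonzero coordinate satisfies

$$\mathrm{dist}(w,\mathcal C)\ge\log^{-3}n.\tag{14}$$

*Step 3: one row.* All but $O(n^{1-c})$ indices satisfy $p_x(x_i)\ge n^{-1/16}$. Fix one of them. Choose a unit vector $\zeta$ orthogonal to the other rows and depending only on them. Then $\delta_i\ge|M\zeta|$.

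If $|D\zeta|\le1/(4\log n)$, this gives $\delta_i\ge3/4$. Otherwise $w=D\zeta/|D\zeta|$ satisfies (14) on the event of Step 2, because $(I-DJ)D\zeta=DM\zeta$. The event $\delta_i\le1/n$ then confines $\sum_j\xi_{ij}w_j$ to an interval of length at most $n^{-1/8}$, determined by the other rows.

Condition on other rows for which (14) holds. Esseen's inequality bounds the probability of an interval of length $h$ by $Ch$ times the integral, over $[-1/h,1/h]$, of the modulus of the characteristic function. Here this gives the bound

$$\frac{Cn^{-1/8}}{p_x(x_i)}\int_{|\phi|\le n^{1/8}}\int_{\mathbb R}e^{-\eta^2\tau^2/2}\prod_j\Big|\hat\mu\Big(\frac{\sigma\tau s_j}{\sqrt n}+\phi w_j\Big)\Big|\,d\tau\,d\phi.$$

Discard the factors indexed by the set $T$ of the $\lfloor\sqrt n\rfloor$ largest coordinates of $w$. In the others, $|\phi w_j|\le Cn^{-1/8}=o(\kappa)$. As in Lemma 6, the range $|\sigma\tau/\sqrt n|\ge\omega_0$ is therefore negligible.

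In the remaining range, the product is at most $\exp(-\frac14|(\sigma\tau s/\sqrt n+\phi w)_{T^c}|^2)$. By (14), its integral is at most $C\log^3n$. The conditional probability is thus $O(n^{-1/16}\log^3n)$.

On the events above, the mean number of indices with $\delta_i\le1/n$ is therefore $O(n^{1-c})=o(m)$. Markov's inequality completes the proof. ∎

Good states produce exact equilibria. On the ball of radius $n^{-3}$ around a good $x$, one has $\|M(y)-M(x)\|\le n^{-2}/2$. Thus $F$ is injective on that ball, and the contraction $y\mapsto y-M(x)^{-1}F(y)$ gives an equilibrium within $n^{-7}$ of $x$.

Good states with a common value $F(x)=b$ are therefore $n^{-3}$-separated, and their number is at most $\tilde A_n$. Integrating over $b$ with the area formula gives

$$\tilde A_n\ge\int_{\mathcal X}\mathbf 1_{\rm good}\,\varphi_\eta(F(x))\,|\det M(x)|\,dx.$$

Define

$$Z=\int_{\mathcal X}\mathbf 1_{\rm good}\,\frac{\varphi_\eta(F(x))}{\prod_ip_x(x_i)}\,\nu^{\otimes n}(dx).$$

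Proposition 7 gives $\mathbb EZ\to1$. Let $\Phi(\nu)$ be (4) with the empirical average replaced by the average under $\nu$. By Lemmas 3(iii) and 6,

$$\tilde A_n\ge Z\,\exp\Big(n\Big[\Phi(\nu)-\int\nu\log\frac\nu{\gamma_v}\Big]-o(n)\Big),\tag{15}$$

with a deterministic error term.

Given $(q,t)$, let $\lambda$ minimize $\Psi(q,t,\cdot)$. The minimum exists because $0<q<\bar q$. Take

$$\nu\propto\gamma_v\sqrt{1+t\sigma^2S'^2}\;e^{\lambda S^2}.$$

Stationarity in $\lambda$ gives $\int S^2\nu=q$, and the bracket in (15) is at least $\Psi(q,t,\lambda)$. Take expectations and optimize over $(q,t)$. Since $\tilde A_n\ge1$, this proves the lower bound in (a). The equilibria constructed have $q(x)=q+o(1)$, which proves the lower bound in (b). Theorem 1 is established.

A large mean could come from rare networks. To prove Theorem 2, take $q=q_*$ and $\nu=\gamma_v$, so that (15) reads $\tilde A_n\ge Ze^{n\Sigma_*-o(n)}$. It suffices to show that $Z$ converges in law to a strictly positive variable. The advantage of $Z$ over $\tilde A_n$ is that its moments contain no determinant.

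Put $a=\mathbb ES'(X_q)$ and $\chi=\sigma^2a^2$. Gaussian integration by parts shows that $\chi$ is the squared correlation of $X_q$ and $S(X_q)$, so $0<\chi<1$.

**Proposition 8.** $\limsup_n\mathbb EZ^2\le1/(1-\chi)$.

*Proof.* Write $Z^2$ as an integral over pairs $(x,x')$. Let $\rho$ be the cosine of the angle between $S(x)$ and $S(x')$. We treat three kinds of pairs.

*Close pairs.* Suppose $|\rho|>1-\delta$. The $x_i^2$ are uniformly integrable on $\mathcal X$, and $S'>0$. Hence $x'$ lies within $r\sqrt n$ of $\pm x$, where $r\to0$ as $\delta\to0$.

For fixed $x$, the area formula and Lemmas 3(iii), 4 and 6 bound the integral over these $x'$ by $\exp(Cnr^{1/4}-n\Sigma_*+o(n))$. Fix $\delta$ so small that this tends to zero. Close pairs then contribute $o(1)$ to $\mathbb EZ^2$.

Covering $\mathcal X$ by $e^{Cn}$ sets of diameter $\sqrt n$, the same argument gives the deterministic bound $Z\le e^{Cn}$.

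*Resonant pairs.* We show that a resonant pair of good states with $|\rho|\le1-\delta$ exists with probability at most $n^{-cn}$. Since $Z\le e^{Cn}$, these pairs are then negligible. As in [17], we sort them by their first resonance.

Suppose that the smallest resonant $|\omega|\ge\omega_0$ lies in $[T,2T)$. There are $O(\log n)$ dyadic choices of $T\in[\omega_0,\Omega]$. Put $h=\kappa/T\ge\eta\log n$ and $H=Ch\log n$. Every $\mathbf y=(y,y')$ in the cube of side $h$ centered at the pair has three properties:

1. It belongs to the set of Lemma 5, for a fixed $R$.
2. Its covariance satisfies $V\ge cI$, and $B_{\mathbf y}(\omega)\ge\kappa/2$ for $\omega_0\le|\omega|\le T/\log n$.
3. $|F(y)|^2+|F(y')|^2\le nH^2$.

The first two are deterministic conditions on $\mathbf y$. Under the second, the density $p_{\mathbf y}$, with $H$ in place of $\eta$, is bounded by a constant. Indeed, the Fourier bounds of Lemma 6 apply up to $|\omega|=\max(\omega_0,T/\log n)$, and beyond that point $H|\tau|\ge c\kappa\sqrt n$.

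Markov's inequality for $\exp(-(|F(y)|^2+|F(y')|^2)/2H^2)$ now bounds the probability of the third property by $(CH^2)^n$. The set of $\mathbf y$ with all three properties thus has mean volume at most $(CH^2)^nn^{-cn}$. It contains a cube of volume $h^{2n}$ with probability at most $(C\log^2n)^nn^{-cn}$, as required.

*Remaining pairs.* Dropping the requirement that the states be good, their contribution is at most

$$\iint\prod_i\frac{p_{(x,x')}(x_i,x_i')}{p_x(x_i)\,p_{x'}(x_i')}\,\nu^{\otimes n}(dx)\,\nu^{\otimes n}(dx').\tag{16}$$

The integral is over non-resonant pairs in $\mathcal X^2$ with $|\rho|\le1-\delta$. Put

$$U=\frac1{nq}\sum_iS(x_i)S(x_i'),\qquad W=\frac1{nv}\sum_ix_ix_i'.$$

Then $\rho=(1+o(1))U$. By (11), the integrand is $e^{n\Gamma+\mathcal E}$, where the Gaussian densities give

$$\Gamma=-\frac12\log(1-\rho^2)+\frac{(1+o(1))\rho W-(1+o(1))\rho^2}{1-\rho^2}.$$

Each of the three densities contributes to $\mathcal E$, up to sign,

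$$n^{-1/2}\sum_iP_1+n^{-1}\sum_iP_2+O(|m_3|^2)+o(1).$$

Hence $|\mathcal E|\le C(1+\sqrt n|m_3|)$, where $m_3$ is the tensor of the pair. Since $S$ is odd, $m_3$ is an average of bounded centered variables under $\nu^{\otimes2n}$. Hoeffding's inequality shows that $e^{\mathcal E}$ is bounded in every $L^p$. Also, $\mathcal E\to0$ in probability, because $P_1$ is odd and the empirical moments have the same limits as those of $\gamma_V$.

Consider first the region $|U|,|W|\le\varepsilon$. There

$$\Gamma=UW-\tfrac12U^2+\big(O(\varepsilon^2)+o(1)\big)(U^2+W^2).$$

Write $W=\chi U+\sqrt{1-\chi^2}\,U'$. By the central limit theorem, $\sqrt n(U,U')$ converges to a standard Gaussian pair. With $\mathcal I=(U^2+U'^2)/2$,

$$\mathcal I-\big(UW-\tfrac12U^2\big)=\tfrac12\big(U'-\sqrt{1-\chi^2}\,U\big)^2+\tfrac12(1-\chi)^2U^2.$$

The limiting Gaussian integral is therefore $1/(1-\chi)$. The same identity gives $\Gamma\le(1-c)\mathcal I$ for small $\varepsilon$. After decreasing $\varepsilon$, Chernoff bounds in finitely many directions show that the part of this region where $n\mathcal I\ge u$ has probability at most $Ce^{-(1-c/2)u}$. The integrand is thus uniformly integrable, and this region contributes at most $1/(1-\chi)+o(1)$.

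For the rest of (16), divide the range of $\rho$ into intervals of length $\varepsilon'$. On an interval containing $\rho_0$, the integrand is at most $e^{C\varepsilon'n+o(n)}$ times the relative density of $n$ independent Gaussian pairs with variances $v$ and correlation $\rho_0$. Under that law, $(U,W)$ concentrates exponentially at $(\psi(\rho_0),\rho_0)$, where the Hermite expansion of $S$ gives

$$\psi(\rho_0)=\sum_{k\ \mathrm{odd}}b_k\rho_0^k,\qquad b_k\ge0,\quad\sum_kb_k=1,\quad b_1=\chi<1.$$

Thus $\psi(\rho_0)\ne\rho_0$ for $0<|\rho_0|<1$. The point of concentration is therefore at a distance, bounded below uniformly in $|\rho_0|\le1-\delta$, from the set $\{U=\rho_0,\ \max(|U|,|W|)\ge\varepsilon\}$. For small $\varepsilon'$, each interval contributes an exponentially small amount. ∎

The excess of $1/(1-\chi)$ over one is entirely due to short feedback loops. We show this by a form of the cycle conditioning used for spin glasses and random regular graphs [20]. Let $Y_k$ be the sum of the permanents of the $k\times k$ principal submatrices of $J$, with $Y_0=1$. These variables are orthogonal, and $\mathbb EY_k^2\to\sigma^{2k}$.

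Apply (11) with the $j$th term deleted. Under $\mathbb P_x$, the entry $J_{ij}$ has relative density

$$1+J_{ij}s_jx_i/V+O(n^{-1}\log^Cn)$$

on $\{|\xi_{ij}|\le\log n\}$, and at most $n^C$ elsewhere. Hence

$$\mathbb E_xJ_{ij}=\frac{x_is_j}{|s|^2}+O(n^{-4/3}),\qquad\mathbb E_xJ_{ij}^2\le\frac Cn.$$

Independence of the rows gives, uniformly on $\mathcal X$,

$$\mathbb E_xY_k=\Big(\sum_i\frac{x_is_i}{|s|^2}\Big)^k+o(1)\longrightarrow(\sigma^2a)^k.$$

In a term of $\mathbb E_xY_k^2$, each row $i$ that occurs contributes $O((1+|x_i|)/n)$. Each set of rows supports a bounded number of terms, so $\mathbb E_xY_k^2\le C_k$. By Proposition 7, the indicator of being good may therefore be removed, and $\mathbb E[ZY_k]\to(\sigma^2a)^k$. Proposition 8 now gives, for each $L$,

$$\limsup_n\mathbb E\Big(Z-\sum_{k\le L}a^kY_k\Big)^2\le\sum_{k>L}\chi^k.\tag{17}$$

It remains to identify the limit of these sums. Let $\mathsf C_l$ be the sum, over directed cycles on $l$ distinct neurons, of the product of the couplings along the cycle. Then $Y_k$ is the corresponding sum over vertex-disjoint families of cycles of total length $k$.

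Consider a nonzero term, with $e$ edges in all, in a mixed moment of these variables. It has size $O(n^{-e/2})$. Each edge occurs at least twice and each vertex has an outgoing edge, so there are at most $e/2$ vertices. Equality requires disjoint cycles, each occurring exactly twice, in two different factors. Only these terms survive, and they give the pairing rule for Gaussian Wick products.

It follows that the $\mathsf C_l$ converge to independent centered Gaussians of variances $\sigma^{2l}/l$, as in [13]. It also follows that $Y_k$ differs by $o(1)$ in $L^2$ from the coefficient of $z^k$ in

$$\exp\sum_l\Big(z^l\mathsf C_l-\frac{(\sigma z)^{2l}}{2l}\Big).$$

Letting $L\to\infty$ in (17), we obtain

$$Z\ \Longrightarrow\ e^{\varsigma g-\varsigma^2/2},\qquad\varsigma^2=-\log(1-\chi),$$

with $g$ standard Gaussian. The limit is strictly positive, so (15) proves Theorem 2.

Networks with binary or diluted couplings thus pass from subexponentially to exponentially many resolvable equilibria at $\sigma=1$, with the same mean growth rate as Gaussian networks. This confirms, for sub-Gaussian couplings and with the corrected rate (2), the universality anticipated in [9]. Besides the spectrum, it rests on two facts. The Jacobian has too few soft directions for equilibria to multiply at small scales. The activities at the equilibria we construct are irregular enough to hide the discreteness of the couplings.

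Several questions remain open. For discrete couplings our lower bounds apply to $A_n$ itself, but the upper bound applies only to $\tilde A_n$. We do not know whether the resolution can be dropped for $S=\tanh$. For $\sigma>1$ the typical growth rate of $\tilde A_n$ lies between $\Sigma_*$ and $\Sigma$, and we have not determined it. Finally, Lemma 3 uses light tails and centered entries. Log-normal weights [1] and couplings obeying Dale's principle would require further arguments.

---

[1] S. Song, P. J. Sjöström, M. Reigl, S. Nelson and D. B. Chklovskii, PLoS Biol. **3**, e68 (2005).

[2] C. C. H. Petersen, R. C. Malenka, R. A. Nicoll and J. J. Hopfield, Proc. Natl. Acad. Sci. USA **95**, 4732 (1998).

[3] P. Carmona and Y. Hu, Ann. Inst. H. Poincaré Probab. Stat. **42**, 215 (2006).

[4] A. Dembo, E. Lubetzky and O. Zeitouni, Ann. Appl. Probab. **31**, 2864 (2021).

[5] J. Touboul, *Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang*, arXiv:2610.38893.

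[6] Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004); A. Auffinger, G. Ben Arous and J. Černý, Comm. Pure Appl. Math. **66**, 165 (2013); Y. V. Fyodorov and B. A. Khoruzhenko, Proc. Natl. Acad. Sci. USA **113**, 6827 (2016).

[7] P. Kivimae, *Concentration of equilibria and relative instability in disordered non-relaxational dynamics*, arXiv:2212.11452.

[8] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[9] G. Wainrib and J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).

[10] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias and A. van Meegen, Phys. Rev. Research **7**, 023203 (2025).

[11] J. Touboul, *On the number of equilibria of random recurrent neural networks*, arXiv:2612.43803.

[12] X. Yang, G. La Camera and G. Mongillo, *On the relationship between equilibria and dynamics in large, random neuronal networks*, arXiv:2510.19091.

[13] C. Bordenave, D. Chafaï and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).

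[14] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).

[15] M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995).

[16] Y. Yomdin, Israel J. Math. **57**, 285 (1987).

[17] M. Rudelson and R. Vershynin, Adv. Math. **218**, 600 (2008).

[18] Y. Do, H. H. Nguyen and O. Nguyen, Ann. Inst. H. Poincaré Probab. Stat. **58**, 1460 (2022).

[19] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions* (Wiley, 1976).

[20] M. Aizenman, J. L. Lebowitz and D. Ruelle, Commun. Math. Phys. **112**, 3 (1987); S. Janson, Combin. Probab. Comput. **4**, 369 (1995).
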